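# One Bit per Set Forces Fine-Grained Features: A Sharp Set-Size Threshold in Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders pretrained to predict a coarse label of a set of instances often transfer to fine-grained, instance-level tasks. The existing guarantee for this transfer assumes that an encoder that is good for the first task is good for the second. We prove such an implication in a latent class model with $K\ge3$ fine classes. We assume that class proportions vary from set to set (a density on the simplex is enough) and that the classes overlap (as Gaussian classes do).

Take any binary set label that is not independent of the set. If sets have at least $2K-4$ instances, every encoder that attains the Bayes risk for this label, under squared or cross-entropy loss, determines the full posterior over the $K$ fine classes. Nearly optimal encoders nearly determine it. The threshold is sharp: for every smaller set size there is a Gaussian model in which an optimal encoder makes two fine classes indistinguishable.

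When the class densities also satisfy no quadratic relation, two instances per set suffice. If, further, no instance makes the rest of its set irrelevant, then the pretraining and downstream excess risks of an encoder agree up to constants. Copying the set label to single instances gives no such guarantee. Constants depend on the model.

## 1 Introduction

Labels for individual instances are expensive, while labels for whole collections are often recorded anyway. Zhang et al. (2024) exploit this in FACILE. They train an instance encoder together with a set-input head on set-level labels, and then reuse the encoder for few-shot classification of instances. Their analysis rests on a relative Lipschitz condition, adapted from Robinson et al. (2020). It says that encoders which make similar set-level predictions incur similar downstream losses. The analysis therefore leaves open why a coarse label should make an encoder keep fine-grained information.

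There is good reason to expect the opposite. An optimal encoder for an ordinary binary task needs to output only one number. Guarantees for supervised pretraining accordingly ask for diverse tasks or labels, at least as many as the representation has dimensions (Tripuraneni et al., 2020; Du et al., 2021; Roeder et al., 2021).

Histopathology shows what is different about sets. A slide is a mixture of tissue types, and the proportions change from slide to slide. Each patch thus carries evidence about the label, and also evidence about how the other patches should be read. A head that reports the correct probability of the label must account for both. We show that this second role can force the encoder to keep everything about the tissue type, however little the label itself says.

**Our contribution** We determine the set size at which this happens in a latent class model with $K\ge 3$ overlapping classes and varying class proportions.

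- For set size $a\ge2K-4$, the outcome is all or nothing (Theorem 3). Either the label is independent of the set, or every Bayes-optimal encoder determines the posterior over all $K$ classes. The label may be a single bit, the rule that produces it is arbitrary and unknown, and the encoder and head are unrestricted. The result is stable under small excess risk.
- For every $a\le2K-5$ the conclusion can fail, already for unit Gaussians on a line (Theorem 4).
- If the class densities satisfy no quadratic relation, $a\ge2$ suffices (Theorem 5). Under one more nondegeneracy condition, we obtain a fast downstream rate without assuming a Lipschitz or central condition (Corollary 6).

## 2 Fine-Grained Features from a Binary Set Label

**Notation** There are $K\ge3$ fine classes, with distributions $P_1,\dots,P_K$ on an instance space $\mathcal X$. We write $\Delta\subset\mathbb R^K$ for the probability simplex. Vector norms are Euclidean. A *form* is a homogeneous polynomial on $\mathbb R^K$. Constants $C,c_0,c_1,\dots$ are positive and depend only on the model, never on the encoder or the head.

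### 2.1 The Model and the Pretraining Objective

A labeled set of size $a$ is generated as follows.

1. Draw a random *composition* $\Theta\in\Delta$, with almost surely positive coordinates.
2. Draw fine classes $Y_1,\dots,Y_a$ independently from $\Theta$.
3. Draw instances $X_i\sim P_{Y_i}$ independently.
4. Draw $W\in\{0,1\}$ with a probability that is any function of $\Theta$ and the multiset $\{Y_1,\dots,Y_a\}$.

Pretraining sees only $(X_1,\dots,X_a,W)$. The label is *informative* if it is not independent of $(X_1,\dots,X_a)$. A label with finitely many values is handled by passing to an informative indicator $\mathbb 1\{W=w\}$.

Let $(X,Y)$ have the law of $(X_1,Y_1)$, and let $\pi=\mathbb E\Theta$. The fine-grained posterior is $\eta(x)=(\mathbb P(Y=k\mid X=x))_k\in\Delta$. Let $\mu$ be the law of $\eta(X)$ and $\mathcal U$ its support.

For a measurable encoder $e:\mathcal X\to\mathcal Z$ and head $g:\mathcal Z^a\to[0,1]$, define

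$$R^{\rm cg}(e,g)=\mathbb E\big(g(e(X_1),\dots,e(X_a))-\mathbb P(W=1\mid X_{1:a})\big)^2,$$

$$R^{\rm fg}(e)=\mathbb E\big\|\eta(X)-\mathbb E[\eta(X)\mid e(X)]\big\|^2 .$$

The first is the coarse-grained excess squared risk. By Pinsker's inequality it is at most half the excess cross-entropy, so our upper bounds on $R^{\rm fg}$ hold for that loss too. The second is the excess squared risk of the best fine-grained predictor built on $e$. The corresponding plug-in classifier has excess error at most $\sqrt{2R^{\rm fg}(e)}$.

Define symmetric tensors

$$F(k_1,\dots,k_a)=\frac{\mathbb P(Y_{1:a}=k_{1:a})}{\pi_{k_1}\cdots\pi_{k_a}},\qquad F_1(k_1,\dots,k_a)=\frac{\mathbb P(W=1,\,Y_{1:a}=k_{1:a})}{\pi_{k_1}\cdots\pi_{k_a}},$$

and view them as multilinear maps on $(\mathbb R^K)^a$. Since $dP_k/dP_X=\eta_k/\pi_k$, the set has density $F(\eta(x_1),\dots,\eta(x_a))$ with respect to $P_X^{\otimes a}$. Moreover,

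$$\mathbb P(W=1\mid X_{1:a})=h(\eta(X_1),\dots,\eta(X_a)),\qquad h=F_1/F. \tag{1}$$

Put $\vartheta_k=\Theta_k/\pi_k$, so that $F=\mathbb E\,\vartheta^{\otimes a}$. Let $F_->0$ and $F_+$ be the smallest and largest entries of $F$. They bound $F$ on $\Delta^a$.

### 2.2 Theoretical Analysis

We use two conditions. Neither involves the label.

**Definition 1.** The composition is *$j$-spread* if no nonzero form of degree $j$ vanishes almost surely at $\Theta$.

A composition with a density on $\Delta$, such as a Dirichlet mixture, is $j$-spread for every $j$.

**Definition 2.** The classes *overlap* if $\mu\{u:\langle\ell,u\rangle=0\}=0$ for every $\ell\neq0$. Put
$$\omega(s)=\sup_{\|\ell\|=1}\mu\{u:|\langle\ell,u\rangle|\le s\}.$$
For $\alpha>0$, the classes *$\alpha$-overlap* if $\omega(s)\le Cs^\alpha$ for all $s>0$.

Overlap says that no nontrivial linear combination of the class densities vanishes on a set of positive probability. Gaussians with a common covariance and distinct means $\frac1{K-1}$-overlap (Proposition 12).

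**Theorem 3.** *Let $a\ge2K-4$. Suppose that the classes overlap, the composition is $(K-2)$-spread, and the label is informative. Then there is a nondecreasing function $\Xi:(0,1]\to(0,\infty)$, depending only on the model, such that*
$$R^{\rm cg}(e,g)\ \ge\ \Xi\big(R^{\rm fg}(e)\big)$$
*for every head $g$ and every encoder $e$ with $R^{\rm fg}(e)>0$. In particular, if $R^{\rm cg}(e,g)=0$, then $\eta(X)$ is almost surely a function of $e(X)$.*

*If the classes $\alpha$-overlap, then $R^{\rm fg}(e)\le C\,R^{\rm cg}(e,g)^\gamma$ for some $\gamma=\gamma(K,a,\alpha)>0$.*

If the label is not informative, a constant encoder is optimal. So above the threshold, the objective forces either the whole posterior or nothing. The threshold cannot be lowered.

**Theorem 4.** *Let $1\le a\le2K-5$, and let the classes be $N(k-\frac{K-1}2,1)$ for $k=0,\dots,K-1$. There are a composition with a density and an informative label depending only on $\Theta$ such that $e(x)=|x|$ attains $R^{\rm cg}(e,g)=0$ for some $g$. Given $e(X)$, the classes $k$ and $K-1-k$ are equally likely.*

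In this example, separating the first class from the last has Bayes error $\mathbb P(N(0,1)>\frac{K-1}{2})$. From the optimal encoder $|x|$ it has error $1/2$.

The example uses equally spaced means, which create quadratic relations between the densities. Without such relations, pairs are enough. For $a\ge2$, let $\kappa$ be the largest number such that
$$\mathbb E_{u\sim\mu}\,q(u)^2\ge\kappa\sup_{\|t\|\le1}q(t)^2\quad\text{for every quadratic form }q .$$
Let $\lambda$ be the smallest eigenvalue of $\mathbb E[\vartheta\vartheta^\top(\min_k\vartheta_k)^{a-2}]$. It is positive when the composition is 1-spread. Finally, put
$$\sigma(u)^2=\mathbb E_{\mathbf c\sim\mu^{a-2}}\operatorname{Var}_{y\sim\mu}h(u,y,\mathbf c).$$
This measures how much a second instance matters when the first has posterior $u$.

**Theorem 5.** *Let $a\ge2$. Suppose that $\kappa>0$ and the composition is 1-spread. For all $e$, $g$ and $s>0$,*
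$$R^{\rm fg}(e)\le\frac{16KF_+^4}{\kappa\lambda^2F_-^3\,s^2}\,R^{\rm cg}(e,g)+\mu\{\sigma<s\}.$$

*(i) If the classes overlap and the label is informative, then $\sigma>0$ almost surely. Hence $R^{\rm cg}(e,g)=0$ implies $R^{\rm fg}(e)=0$.*

*(ii) If $\sigma>0$ everywhere on $\mathcal U$, then $C^{-1}R^{\rm fg}(e)\le\inf_gR^{\rm cg}(e,g)\le C\,R^{\rm fg}(e)$ for every $e$.*

In case (ii), one bit per set and full fine-grained supervision are equivalent population objectives for the encoder. The retained information can also be read out from few labels.

**Corollary 6.** *Assume the conditions of Theorem 5(ii), and fix any $e$, $g$ and $\delta\in(0,1)$. There is a learner that accesses instances only through $g$ and $e$, and uses $n$ independent copies of $(X,Y)$ and $O(\log(2/\delta))$ independent unlabeled instances. With probability at least $1-\delta$, its output $\hat\eta$ satisfies*
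$$\mathbb E_X\|\hat\eta(X)-\eta(X)\|^2\le C\Big(\frac{R^{\rm cg}(e,g)}{\delta}+\frac{\log(2/\delta)\log(n+1)}n\Big).$$

For example, suppose that pretraining minimizes the empirical squared loss on $m$ sets, over a finite class $\mathcal H$ that contains an optimal pair $(e,g)$. At fixed confidence, the downstream excess risk is then $O(\log(2|\mathcal H|)/m+\log(n+1)/n)$.

The proof of Theorem 3 considers pairs of posteriors that the encoder merges. Proposition 8 shows that exchanging the members of such a pair barely changes $h$. From $K-1$ merged pairs, Proposition 9 builds a form of degree $K-2$ that can be expanded using any $K-2$ of them. A product of two such forms has degree $2K-4$. With positive probability its expectation over $\Theta$ is nonzero, for the same reason that a square has positive expectation. Expanding this product in two ways shows that $h$ barely changes when an instance is exchanged for an *unrelated* one. Proposition 10 rules this out for an informative label. Appendices A–D contain the proofs.

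## 3 Consequences for Common Pretraining Tasks

### 3.1 The Label Propagation Baseline

A standard baseline, called FSP-Patch by Zhang et al. (2024), copies the set label to each instance and trains on single instances.

**Proposition 7.** *If $\mu$ has a density on $\Delta$, then some Bayes-optimal encoder for predicting $W$ from $X_1$ has $R^{\rm fg}>0$.*

**Proof.** Take $e(x)=\mathbb P(W=1\mid X_1=x)=\langle b,\eta(x)\rangle$, where $b_k=\mathbb P(W=1\mid Y_1=k)$. As $K\ge3$, some $\xi\ne0$ is orthogonal to both $b$ and the all-ones vector. If $\eta(X)$ were a function of $e(X)$, then $\mu$ would be carried by a set that meets each line parallel to $\xi$ at most once. Such a set is Lebesgue null. ∎

Gaussians with a common covariance and affinely independent means satisfy this hypothesis. They also overlap and have $\kappa>0$ (Proposition 12). With a 1-spread composition and an informative label, the same labeled pairs therefore force the full posterior when used as sets, but not when used as single instances.

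### 3.2 Unique Class Number and Most Frequent Class

Group the fine classes into at least two superclasses, one of which has several members. Label each set by its number of distinct superclasses, or by its most frequent superclass. Under overlap, $\mathcal U$ spans $\mathbb R^K$. By (1), a label is then informative as soon as it is not independent of $Y_{1:a}$, which is true of both labels for $a\ge2$. Theorems 3 and 5 thus apply, although these labels ignore the distinctions inside a superclass.

Neither condition of Theorem 3 can simply be dropped.

- If $\Theta$ is constant, the vector of superclass posteriors is an optimal encoder. It has $R^{\rm fg}>0$ when $\mu$ has a density, by the argument of Proposition 7.
- If the classes have disjoint supports, the superclass itself is an optimal encoder, for every law of $\Theta$.

The first case shows that how sets are sampled matters. Independent draws from a fixed population can permit collapse to superclasses where sets with varying compositions do not.

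### 3.3 Slide-Level Labels

Let two kinds of slide have Dirichlet compositions with different means and the same total concentration. Let the tissue classes be Gaussians with a common covariance and generic means. Then Theorem 5(ii) and Corollary 6 hold with $a=2$ (Propositions 12 and 13).

This is consistent with the set-size ablation of Zhang et al. (2024). For one-shot nearest-centroid classification on LC25000, they report a mean F1 of 66.7 for FSP-Patch and 75.3 for sets of size two. Sizes 5 to 15 give between 74.9 and 77.8.

## 4 Related Work

**Weak supervision and transfer** Robinson et al. (2020) and Zhang et al. (2024) derive fast rates from assumed Lipschitz relations between the two tasks. We derive a relation between the excess risks from a generative model. Task diversity conditions (Tripuraneni et al., 2020; Du et al., 2021) and identifiability results (Khemakhem et al., 2020; Roeder et al., 2021) need a number of tasks or labels that grows with the latent dimension. Two label values suffice here. The rest of the set acts as an index for a family of tasks, and our theorems show that this family is automatically rich enough.

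**Learning from bags** Methods that treat each bag label as a mixture of the classes need at least as many mixtures as classes (Katz-Samuels et al., 2019; Bonnet-Guerrini et al., 2026). Other results concern specific aggregates, such as label proportions (Li et al., 2024) and unique class counts (Oner et al., 2020). Wang et al. (2023) allow general, even unknown, aggregation rules under unambiguity conditions. We assume only that the label is informative, and obtain information about classes that the rule does not distinguish.

**Topic models and grouped observations** Our sets follow the topic model structure of Blei et al. (2003). The closest representation result is that of Tosh et al. (2021), who show that a contrastive objective reveals topic posterior information. That objective is designed to detect whether two samples have a common source. Our results concern an arbitrary supervised label. Vandermeulen and Scott (2019) show that $2r-1$ observations per group identify a mixture of $r$ distributions, and that this is sharp. Our threshold answers a different question: what every optimal encoder must retain, when the mixing law may be continuous.

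Several of our tools are classical. These are the positivity of moment matrices (Lindsay, 1989), the geometry of moment spaces (Karlin and Studden, 1966), and the determinant from line geometry that detects common transversals.

## 5 Conclusion and Discussion

**Summary** With $K\ge3$ overlapping classes and sufficiently spread compositions, every informative binary label on sets of size at least $2K-4$ forces optimal encoders to keep the fine-grained posterior. No smaller size guarantees this. If the class densities also have no quadratic relation, size two is enough.

**Limitation and future work** Instances are assumed independent given their classes. The loss must reward correct probabilities, since the most probable label can be constant even when the label is informative. The exponent $\gamma$ from our proof is small, and the constants can be large when there are many classes or the overlap is weak. Finding the best $\gamma$ is open.

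We do not analyze optimization. An unrestricted head can undo any bijection of the features, so no linear probe can be guaranteed; Corollary 6 reuses the head instead. Finally, the theorems describe what a supervised objective enforces. They do not show that labels give information that unlabeled sets could not.

## A Proof of the Threshold Theorem

Fix $e$ and $g$, and abbreviate their risks to $R^{\rm fg}$ and $R^{\rm cg}$. A *merged pair* $(u,v)$ is obtained by drawing $Z=e(X)$, and then drawing $u,v$ independently from the law of $\eta(X)$ given $Z$. Both $u$ and $v$ have law $\mu$, and
$$\mathbb E\|u-v\|^2=2R^{\rm fg}. \tag{2}$$

For all $u,v\in\Delta$ and $b\in\mathbb R$, we have $v-u=(v-bu)-\langle\mathbf 1,v-bu\rangle u$. Therefore
$$\operatorname{dist}(v,\mathbb Ru)\ge\|u-v\|/(2\sqrt K). \tag{3}$$

For a context $\mathbf c\in\Delta^{a-1}$, put
$$\Gamma(u,v;\mathbf c)=F_1(u,\mathbf c)F(v,\mathbf c)-F_1(v,\mathbf c)F(u,\mathbf c).$$
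This equals $F(u,\mathbf c)F(v,\mathbf c)\,(h(u,\mathbf c)-h(v,\mathbf c))$. Also put
$$\psi(u,v)=\max_{\mathbf c\in\mathcal U^{a-1}}|h(u,\mathbf c)-h(v,\mathbf c)|.$$

**Proposition 8.** *For a merged pair and an independent $\mathbf c\sim\mu^{a-1}$,*
$$\mathbb E\big(h(u,\mathbf c)-h(v,\mathbf c)\big)^2\le2R^{\rm cg}/F_-,\qquad \mathbb E\,\psi(u,v)^2\le CR^{\rm cg}.$$

**Proof.** The law of the set dominates $F_-P_X^{\otimes a}$. So under $P_X^{\otimes a}$, the head predicts $h$ with mean squared error at most $R^{\rm cg}/F_-$. Under this product law, the first left-hand side is twice the expected variance of $h$ given $e(X_1),X_2,\dots,X_a$. The head is a function of these variables, which proves the first bound.

The functions $\Gamma(u,v;\cdot)$ lie in a fixed finite-dimensional space of continuous functions on $\mathcal U^{a-1}$. On this space, the $L^2(\mu^{a-1})$ norm and the supremum norm are equivalent. Since $F_-\le F\le F_+$, the second bound follows. ∎

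We identify a vector $u$ with the linear form $t\mapsto\langle u,t\rangle$, and write $\|D\|=\sup_{\|t\|\le1}|D(t)|$ for a form $D$.

**Proposition 9.** *To any pairs $p=((u_i,v_i))_{i=1}^{K-1}$ of points of $\Delta$, one can associate a form $D_p$ of degree $K-2$ with the following properties.*

*(i) For every $j$, the form $D_p$ is a linear combination of the $2^{K-2}$ products $\prod_{i\ne j}\ell_i$ with $\ell_i\in\{u_i,v_i\}$. The coefficients lie in $[-1,1]$.*

*(ii) $\|D_p\|\ge\prod_{i=1}^{K-1}|\det[u_1,\dots,u_{K-1},v_i]|$.*

**Proof.** Let $d_i(t)=\langle v_i,t\rangle u_i-\langle u_i,t\rangle v_i$, which is orthogonal to $t$. For $t\neq0$, the linear functional $\xi\mapsto\det[d_1,\dots,d_{K-1},\xi]$ vanishes on $t^\perp$. Hence, for some scalar $D_p(t)$,
$$\det[d_1(t),\dots,d_{K-1}(t),\xi]=D_p(t)\langle\xi,t\rangle\quad\text{for all }\xi. \tag{4}$$
Taking $\xi=v_j$ gives, whenever $\langle v_j,t\rangle\neq0$,
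$$D_p(t)=\det[d_1(t),\dots,d_{j-1}(t),u_j,d_{j+1}(t),\dots,d_{K-1}(t),v_j]. \tag{5}$$
The right-hand sides of (5) are forms of degree $K-2$ that agree on a dense set. They are therefore a single form, which we take as $D_p$. By continuity it satisfies (4) everywhere.

Expand (5) in the columns $d_i$. Each coefficient is, up to sign, a determinant of vectors of norm at most one. This proves (i).

Define $t^*$ by $\langle\xi,t^*\rangle=\det[u_1,\dots,u_{K-1},\xi]$, so that $\|t^*\|\le1$. If $t^*=0$, then (ii) is trivial. Otherwise $d_i(t^*)=\langle v_i,t^*\rangle u_i$, and (4) gives $D_p(t^*)=\prod_i\langle v_i,t^*\rangle$. ∎

Under overlap, $\omega(s)\to0$ as $s\to0$. Indeed, if it did not, a convergent sequence of unit vectors $\ell$ would give a hyperplane of positive mass. Fix a nondecreasing function $\tau:(0,1]\to(0,1]$ with $\omega(\tau(\beta))<\beta$. Under $\alpha$-overlap, take $\tau(\beta)=c_0\beta^{1/\alpha}$. By the definition of $\omega$,

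$$\mu\{u:|\langle\ell,u\rangle|\le\epsilon\}\ge\beta\quad\Longrightarrow\quad\|\ell\|\le\epsilon/\tau(\beta). \tag{6}$$

**Proposition 10.** *Suppose that the classes overlap and the label is informative. Let $G=|h(u_1,\mathbf c)-h(u_2,\mathbf c)|$, where $(u_1,u_2,\mathbf c)\sim\mu^{a+1}$. For every $\beta\in(0,1]$,*
$$\mathbb P\big(G\le\epsilon(\beta)\big)<\beta,\qquad\text{where }\epsilon(\beta)=c_1\tau(2^{-a}\beta)^a.$$

**Proof.** For $\mathbf c\in\Delta^{a-j}$, let $o_j(\mathbf c)$ be the oscillation of $h(\cdot,\mathbf c)$ on $\Delta^j$. The number $o_a$ is positive because the label is informative. Put $\rho=4F_+/F_-$. We use a consequence of Fubini's theorem: if an event has probability at least $\beta$, then at least a $\beta/2$ fraction of its sections have probability at least $\beta/2$.

Suppose that $\mathbb P(G\le\epsilon)\ge\beta$. For at least a $\beta/2$ fraction of $(u_2,\mathbf c)$, the number $b=h(u_2,\mathbf c)$ satisfies
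$$|(F_1-bF)(u_1,\mathbf c)|\le F_+\epsilon$$
on a set of $u_1$ of mass at least $\beta/2$. By (6), $\mathbb P\big(o_1\le\rho\epsilon/\tau(\beta/2)\big)\ge\beta/2$.

Next let $1\le j<a$, and suppose that $\mathbb P(o_j\le\epsilon')\ge\beta'$. For at least a $\beta'/2$ fraction of $\mathbf c\in\Delta^{a-j-1}$, the set $E=\{y:o_j(y,\mathbf c)\le\epsilon'\}$ has mass at least $\beta'/2$. Fix such a $\mathbf c$, a point $y_0\in E$, and $b=h(y_0,\dots,y_0,\mathbf c)$.

For $y\in E$ and $\mathbf t\in\Delta^j$, the value $h(\mathbf t,y,\mathbf c)$ is within $\epsilon'$ of $h(y_0,\dots,y_0,y,\mathbf c)$. By symmetry of $h$ and because $y_0\in E$, the latter is within $\epsilon'$ of $b$. Thus
$$|(F_1-bF)(\mathbf t,y,\mathbf c)|\le2F_+\epsilon'\quad\text{for all }y\in E.$$
The expression inside the absolute value is linear in $y$. By (6), it is at most $2F_+\epsilon'/\tau(\beta'/2)$ in absolute value for all $y\in\Delta$. Hence $\mathbb P\big(o_{j+1}\le\rho\epsilon'/\tau(\beta'/2)\big)\ge\beta'/2$.

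Iterating gives $o_a\le\epsilon\,(\rho/\tau(2^{-a}\beta))^a$. This fails for $\epsilon=\epsilon(\beta)$ when $c_1=o_a/(2\rho^a)$. ∎

**Proof of Theorem 3.** A symmetric tensor acts linearly on forms of degree $a$, through
$$F_1[\ell_1\cdots\ell_a]=F_1(\ell_1,\dots,\ell_a).$$
For the tensor $F$ this action is $F[Q]=\mathbb E\,Q(\vartheta)$.

Draw independent merged pairs $p=((u_i,v_i))_{i\le K-1}$ and $p'=((u_i',v_i'))_{i\le K-1}$. Independently, draw $\mathbf y=(y_1,\dots,y_{a-2K+4})$ from the product of copies of $\mu$; this list may be empty. Define
$$Q=D_p\,D_{p'}\prod_jy_j,\qquad H=|F[Q]|.$$
Then $Q$ has degree $a$. By Proposition 9(i), $H\le H_+:=4^{K-2}F_+$.

*Step 1: two expansions of $Q$.* Let $\Psi$ be the sum of $\psi$ over all $2K-2$ pairs, and let
$$\mathbf c=(u_3,\dots,u_{K-1},\,u'_1,\dots,u'_{K-2},\,\mathbf y)\in\mathcal U^{a-1}.$$
Expand $D_p$ omitting its second pair, and $D_{p'}$ omitting its last. This writes $Q$ as a combination of $4^{K-2}$ products $\ell_1\cdots\ell_a$, with coefficients in $[-1,1]$.

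Each list $(\ell_1,\dots,\ell_a)$ arises from $(u_1,\mathbf c)$ by replacing some entries with their partners. All entries lie in $\mathcal U$. Making the replacements one at a time shows that $|h(\ell_1,\dots,\ell_a)-h(u_1,\mathbf c)|\le\Psi$. As $F_1=hF$, we get
$$\big|F_1[Q]-h(u_1,\mathbf c)F[Q]\big|\le H_+\Psi .$$
Omitting the first pair of $p$ instead gives the same inequality with $u_2$ in place of $u_1$. Subtracting the two yields $GH\le2H_+\Psi$, where $G=|h(u_1,\mathbf c)-h(u_2,\mathbf c)|$ has the law in Proposition 10. By Proposition 8,
$$\mathbb E[GH]\le C\sqrt{R^{\rm cg}}. \tag{7}$$

*Step 2: the determinant is large.* Let $r=R^{\rm fg}\in(0,1]$. By (2) and $\|u-v\|^2\le2$, a merged pair has $\|u-v\|^2\ge r$ with probability at least $r/2$. So all pairs of $p$ have this property with probability at least $2\beta_1$, where $\beta_1=\frac12(r/2)^{K-1}$.

For each $i$, compute $|\det[u_1,\dots,u_{K-1},v_i]|$ by Gram–Schmidt, starting with $u_i$ and $v_i$. By (3) and $\|u_i\|\ge K^{-1/2}$, the first two factors have product at least $\|u_i-v_i\|/(2K)$. Each of the other $K-2$ factors is the distance from some $u_j$ to a proper subspace that is independent of $u_j$. It is at most $\tau_1:=\tau(\beta_1/K^2)$ with probability less than $\beta_1/K^2$.

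There are fewer than $K^2$ such factors in all. A union bound and Proposition 9(ii) give
$$\mathbb E\|D_p\|^2\ \ge\ \chi(r):=\beta_1\Big(\frac{\sqrt r\,\tau_1^{K-2}}{2K}\Big)^{2(K-1)}. \tag{8}$$

*Step 3: positivity.* Fix $\mathbf y$. On the space of forms of degree $K-2$, whose dimension we call $N$, define
$$\langle A,B\rangle_{\mathbf y}=\mathbb E\Big[A(\vartheta)B(\vartheta)\prod_j\langle y_j,\vartheta\rangle\Big].$$
We have $\langle y_j,\vartheta\rangle\ge\min_k\vartheta_k>0$, and the composition is $(K-2)$-spread. So this is an inner product, and $\langle A,A\rangle_{\mathbf y}\ge c_2\|A\|^2$ uniformly in $\mathbf y$.

Let $M$ be the second-moment operator of $D_p$ for this inner product. Since $D_p$ and $D_{p'}$ are independent and identically distributed,
$$\mathbb E[H^2\mid\mathbf y]=\mathbb E\langle D_p,D_{p'}\rangle_{\mathbf y}^2=\operatorname{tr}M^2\ge\frac{(\operatorname{tr}M)^2}N\ge\frac{c_2^2\chi(r)^2}N .$$
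Hence $\mathbb EH\ge\mathbb EH^2/H_+\ge c_3\chi(r)^2$, and we may take $c_3\le H_+$.

*Step 4: conclusion.* Put $\beta_2=c_3\chi(r)^2/(2H_+)\le1$. By Proposition 10,
$$\mathbb E[GH]\ge\epsilon(\beta_2)\,(\mathbb EH-H_+\beta_2)\ge\tfrac12c_3\,\chi(r)^2\epsilon(\beta_2).$$
Together with (7), this gives
$$R^{\rm cg}\ge\Xi(r):=c_4\,\chi(r)^4\epsilon(\beta_2)^2 .$$
This function is positive, nondecreasing, and depends only on the model. Under $\alpha$-overlap, it is a constant times a positive power of $r$, and the power depends only on $K$, $a$ and $\alpha$. ∎

## B Sharpness of the Threshold

We first construct a composition law supported on a hypersurface. We then replace it by a law with a density, using the following standard fact.

**Proposition 11.** *Let $\Pi$ be a probability measure on $\Delta$. Suppose that $\int Q\,d\Pi>0$ for every nonzero form $Q$ of degree $a$ that is nonnegative on $\Delta$. Then some law with a density on $\Delta$ has the same moments as $\Pi$ up to degree $a$.*

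**Proof.** The moment vectors of laws with densities form a convex set. Its closure is the set of moment vectors of all laws on $\Delta$. A convex set contains the relative interior of its closure.

If the moment vector of $\Pi$ were not in that relative interior, a supporting hyperplane would give a polynomial of degree at most $a$ that is nonnegative and not identically zero on $\Delta$, with zero integral against $\Pi$. Homogenizing it with $\sum_kt_k$ contradicts the hypothesis. ∎

**Proof of Theorem 4.** Let $d=K-1$ and $m_k=k-d/2$. Let $\phi$ be the standard normal density. For $\zeta\in\mathbb R^d$, define positive numbers $A_k(\zeta)$ by
$$\prod_{i=1}^d2\cosh\frac{x-\zeta_i}2=\sum_{k=0}^dA_k(\zeta)\exp(m_kx).$$
Put
$$N(\zeta)=\sum_kA_k(\zeta)\exp(m_k^2/2),\qquad\theta_k(\zeta)=A_k(\zeta)\exp(m_k^2/2)/N(\zeta).$$
The mixture with composition $\theta(\zeta)$ has density
$$\frac{\phi(x)}{N(\zeta)}\prod_{i=1}^d2\cosh\frac{x-\zeta_i}2 .$$

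*A model in which $|x|$ is optimal.* For $w\in\{0,1\}$, define a law $\nu_w$ as follows. Let $\zeta_1$ be uniform on $[2w+1,2w+2]$, let $\zeta_2=-\zeta_1$, and let $\zeta_3,\dots,\zeta_d$ be independent and uniform on $[-1,1]$. Let $\Pi_w$ be the law of $\theta(\zeta)$ when $\zeta$ has law proportional to $N(\zeta)^a\nu_w(d\zeta)$. Take $W$ uniform on $\{0,1\}$, and $\Theta\sim\Pi_W$.

The factor $N^a$ cancels the normalizers of the $a$ instances. Also,
$$2\cosh\tfrac{x-\zeta_1}2\cosh\tfrac{x+\zeta_1}2=\cosh x+\cosh\zeta_1 .$$
The remaining factors of the set density do not depend on $w$. So the posterior odds of $W=1$ are a constant multiple of
$$\frac{\mathbb E_{\nu_1}\prod_{j=1}^a(\cosh x_j+\cosh\zeta_1)}{\mathbb E_{\nu_0}\prod_{j=1}^a(\cosh x_j+\cosh\zeta_1)} .$$
This depends only on $|x_1|,\dots,|x_a|$, so $e(x)=|x|$ is optimal. The ratio exceeds one everywhere and tends to one as all $|x_j|\to\infty$. The label is therefore informative.

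The map $\zeta\mapsto-\zeta$ reverses the coordinates of $\theta$ and preserves $N$. It also preserves the law of the multiset $\{\zeta_i\}$. Thus $\pi_k=\pi_{d-k}$, and the classes $k$ and $d-k$ are equally likely given $|X|$.

*Passing to a density.* We check the hypothesis of Proposition 11 for each $\Pi_w$. Suppose that a form $Q$ of degree $a$ is nonnegative on $\Delta$ and has $\int Q\,d\Pi_w=0$.

Put $z_i=\exp\zeta_i$. The vector $(A_k(\zeta))_k$ is a positive multiple of $(S_{d-k}(z))_k$, where $S_j$ is the $j$-th elementary symmetric polynomial. Define
$$\tilde Q(z)=Q\big((S_{d-k}(z)\exp(m_k^2/2))_{k=0}^d\big).$$
This polynomial is symmetric, has degree at most $a$ in each variable, and is nonnegative on the positive orthant. It vanishes on a relatively open piece of the hypersurface $\{z_1z_2=1\}$. The points of this piece are interior minima, so the gradient vanishes there too.

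Substitute $z_2=(1+s)/z_1$. The coefficients of $s^0$ and $s^1$ vanish on an open set, and hence identically. It follows that $(z_1z_2-1)^2$ divides $\tilde Q$. By symmetry and unique factorization,
$$\prod_{j=2}^d(z_1z_j-1)^2\quad\text{divides}\quad\tilde Q .$$
This product has degree $2(d-1)=2K-4>a$ in $z_1$, so $\tilde Q=0$. The polynomials $S_1,\dots,S_d$ are algebraically independent and $Q$ is homogeneous, so $Q=0$.

We may therefore replace each $\Pi_w$ by a law with a density and the same moments up to degree $a$. This leaves the joint law of $(W,Y_{1:a},X_{1:a})$ unchanged. ∎

## C Pairs and the Downstream Rate

**Proof of Theorem 5.** Fix $u,v\in\Delta$ and $\mathbf c\in\Delta^{a-2}$. Consider the symmetric matrices $A=F_1(\cdot,\cdot,\mathbf c)$ and $B=F(\cdot,\cdot,\mathbf c)$. Then $B\succeq\lambda I$, and
$$q(y):=\Gamma(u,v;y,\mathbf c)=\langle Au,y\rangle\langle Bv,y\rangle-\langle Av,y\rangle\langle Bu,y\rangle$$
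is a quadratic form in $y$.

On the hyperplane $(Bu)^\perp$, only the first product survives. The supremum of a product of two linear forms over the unit ball is at least half the product of their norms. Hence
$$\|q\|\ge\tfrac12\operatorname{dist}(Au,\mathbb RBu)\,\operatorname{dist}(Bv,\mathbb RBu).$$

By (3), the second distance is at least $\lambda\|u-v\|/(2\sqrt K)$. For $y\in\Delta$ and any $b\in\mathbb R$, we have $|h(u,y,\mathbf c)-b|\le\|Au-bBu\|/F_-$. So the square of the first distance is at least $F_-^2\operatorname{Var}_yh(u,y,\mathbf c)$. Using the definition of $\kappa$ and averaging over $\mathbf c$, we obtain
$$\mathbb E_{\mathbf c'\sim\mu^{a-1}}\Gamma(u,v;\mathbf c')^2\ge\frac{\kappa\lambda^2F_-^2}{16K}\,\sigma(u)^2\|u-v\|^2\quad\text{for all }u,v\in\Delta. \tag{9}$$

Now let $(u,v)$ be a merged pair. Since $|\Gamma(u,v;\mathbf c')|\le F_+^2|h(u,\mathbf c')-h(v,\mathbf c')|$, Proposition 8 gives
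$$\mathbb E\big[\sigma(u)^2\|u-v\|^2\big]\le\frac{32KF_+^4}{\kappa\lambda^2F_-^3}\,R^{\rm cg}.$$
By (2),
$$2R^{\rm fg}\le s^{-2}\,\mathbb E\big[\sigma(u)^2\|u-v\|^2\big]+2\mu\{\sigma<s\}.$$
This proves the main inequality.

For (i), Proposition 10 gives $G>0$ almost surely. By Fubini's theorem and the symmetry of $h$, we have $\sigma>0$ almost surely. Now let $s\to0$.

For (ii), $\sigma$ is continuous and $\mathcal U$ is compact, so we may take $s=\min_{\mathcal U}\sigma>0$. For the reverse inequality, use the head that applies $h$ to the vectors $\mathbb E[\eta(X_i)\mid e(X_i)]$. Since $h$ is Lipschitz on $\Delta^a$, this head has excess risk at most $CR^{\rm fg}$. ∎

**Proof of Corollary 6.** Draw $J=\lceil C\log(2/\delta)\rceil$ independent tuples of $a-1$ independent unlabeled instances. Let $\mathbf c_j$ be the tuple of posteriors of the $j$-th tuple. Let $t_j(x)$ be the output of the pretrained model on the set consisting of $x$ and the $j$-th tuple.

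For parameters $\mathbf a_j,\mathbf b_j\in[0,1]^K$, define a predictor by minimizing
$$L(v)=\Big(\frac1J\sum_{j=1}^J\langle\mathbf a_j-t_j(x)\mathbf b_j,\,v\rangle^2\Big)^{1/2}$$
over $v\in\Delta$, taking the minimizer of least norm. The learner minimizes the empirical squared loss over all parameters on the grid of mesh $1/n$. There are at most $(n+1)^{2KJ}$ such predictors.

We show that one of them is accurate. The functions $\Gamma(u,v;\cdot)$ lie in a fixed finite-dimensional space of bounded functions. Apply Hoeffding's inequality to the empirical Gram matrix of an orthonormal basis of this space. Together with (9), it shows that with probability at least $1-\delta/3$,
$$\frac1J\sum_j\Gamma(u,v;\mathbf c_j)^2\ge c_5\|u-v\|^2\quad\text{for all }u\in\mathcal U,\ v\in\Delta .$$

Let $u=\eta(x)$. Let $L^*$ be the objective obtained with
$$\mathbf a_j=F_1(\cdot,\mathbf c_j)/F_+,\qquad\mathbf b_j=F(\cdot,\mathbf c_j)/F_+,$$
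and with $t_j^*=h(u,\mathbf c_j)$ in place of $t_j(x)$. Its $j$-th inner product is $-\Gamma(u,v;\mathbf c_j)/(F_+F(u,\mathbf c_j))$. Hence $L^*(u)=0$ and $L^*(v)\ge c_6\|u-v\|$.

For the nearest grid parameters,
$$\sup_{v\in\Delta}|L(v)-L^*(v)|\le\varepsilon(x):=\Big(\frac1J\sum_j(t_j(x)-t_j^*)^2\Big)^{1/2}+\frac2n .$$
The minimizer of $L$ is therefore within $2\varepsilon(x)/c_6$ of $\eta(x)$. As in Proposition 8, each $(t_j-t_j^*)^2$ has mean at most $R^{\rm cg}/F_-$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\mathbb E_X\varepsilon(X)^2\le C(R^{\rm cg}/\delta+n^{-2}).$$

Finally, the excess squared loss of a $\Delta$-valued predictor over $\eta$ is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give the usual oracle inequality for a finite class $\mathcal F$. With probability at least $1-\delta/3$,
$$\mathbb E_X\|\hat\eta-\eta\|^2\le3\min_{f\in\mathcal F}\mathbb E_X\|f-\eta\|^2+C\,\frac{\log(6|\mathcal F|/\delta)}n .$$
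Combining the three events proves the claim. ∎

## D Verification of the Examples

**Proposition 12.** *Let the classes be Gaussians with a common nonsingular covariance and distinct means $m_1,\dots,m_K$.*

*(i) The classes $\frac1{K-1}$-overlap.*

*(ii) If the sums $m_k+m_l$ with $k\le l$ are distinct, then $\kappa>0$.*

*(iii) If the means are affinely independent, then (ii) applies and $\mu$ has a density on $\Delta$.*

**Proof.** Choose coordinates in which the covariance is the identity and the first coordinates $b_k$ of the means are distinct.

For (i), we use the Turán–Nazarov inequality (Nazarov, 1994). If $\varphi(t)=\sum_{k=1}^K\gamma_k\exp(b_kt)$ and $E\subset[0,1]$ has measure $|E|>0$, then
$$\sup_{[0,1]}|\varphi|\le\exp\big(\max_k|b_k|\big)\,(C/|E|)^{K-1}\sup_E|\varphi| .$$
On the unit segment from a point $x_0$ along the first axis,
$$\langle\ell,\eta\rangle=\frac{\sum_k\ell_k\eta_k(x_0)\exp(b_kt)}{\sum_k\eta_k(x_0)\exp(b_kt)},\qquad t\in[0,1].$$
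The denominator lies between two positive constants. For $\|\ell\|=1$, the coefficient vector of the numerator has norm at least $\min_k\eta_k(x_0)\ge c_7\exp(-C\|x_0\|)$. By linear independence of the exponentials, the supremum of the absolute value of the numerator is at least a constant times this norm.

So $|\langle\ell,\eta\rangle|\le s$ holds on a part of the segment of length at most $C(s\exp(C\|x_0\|))^{1/(K-1)}$. The density of $X$ on the segment is at most $C\exp(-\|x_0\|^2/4)$. Summing and integrating over a partition into such segments proves (i).

For (ii), the products $\eta_k\eta_l$ are a common positive function times nonzero multiples of the distinct exponentials $\exp\langle m_k+m_l,x\rangle$. They are therefore linearly independent, and equivalence of norms gives $\kappa>0$.

For (iii), affine independence makes the sums distinct. It also makes $x\mapsto(\log(\eta_k/\eta_K))_{k<K}$ a surjective affine map, so $\eta(X)$ has a density. ∎

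**Proposition 13.** *Let $a=2$ and $\kappa>0$. Suppose that $W$ takes both values and depends only on $\Theta$. Suppose that $\Theta\mid W=w$ is Dirichlet with parameter $b^w$, where $b^0\ne b^1$ have equal coordinate sums. Then $\sigma>0$ everywhere on $\mathcal U$.*

**Proof.** Suppose that $\sigma(u)=0$. Since $\kappa>0$, the set $\mathcal U$ spans $\mathbb R^K$. So the vectors $F_1(u,\cdot)$ and $(F-F_1)(u,\cdot)$ are proportional.

Define $q^w\in\Delta$ by $q^w_k\propto b^w_ku_k/\pi_k$. The Dirichlet moments satisfy
$$\mathbb E[\Theta_k\Theta_l\mid W=w]\propto b^w_k\,(b^w_l+\mathbb 1\{k=l\}).$$
So the two vectors are multiples of $((b_l^w+q_l^w)/\pi_l)_l$, for $w=1$ and $w=0$ respectively. The coordinate sums of $b^w+q^w$ agree, which forces
$$(b^1-b^0)+(q^1-q^0)=0.$$

Take the inner product with $(\log(b_k^1/b_k^0))_k$. The first term is strictly positive. The second is the symmetrized Kullback–Leibler divergence between $q^1$ and $q^0$, which is nonnegative. This is a contradiction. ∎
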